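# Limits to Learning in Log-Supermodular Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beggs (2015) showed that a simple rule for adjusting cutoffs converges to equilibrium in strictly supermodular Bayesian games with increasing beliefs, dominance regions and diminishing returns. This paper replaces supermodularity by log-supermodularity with affiliated types. Under a strictness condition on own types, convergence to the set of equilibria survives in 2×2 games and in no other size. Every other size contains a game with a unique equilibrium from which play almost surely stays away. The main tool is an embedding theorem: any smooth game with independent uniform types, dominance regions, diminishing returns and payoff increments that rise at a positive rate with own type has a log-supermodular counterpart with the same equilibria and the same long-run mean dynamics. It follows that every uncoupled procedure needs, in the worst case, time exponential in the number of players to approximate equilibrium cutoffs. With four players and several equilibria, the rule can fail even when best replies are exactly those of a supermodular game.

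Keywords: Bayesian games, monotone strategies, learning, log-supermodularity, stochastic approximation

## 1. Introduction

Athey (2001) gave two conditions on primitives under which a Bayesian game has an equilibrium in increasing strategies. One is supermodularity with increasing beliefs. The other is log-supermodularity with affiliated types. Beggs (2015) defines a learning rule for both classes, in which players move their cutoffs in response to payoffs observed at nearby types. His main convergence theorems concern the first class. In the second he obtains convergence only for potential games. This paper determines how far the main theorems extend to the second class.

Beggs's assumptions of dominance regions and diminishing returns are kept, and own types are required to matter strictly. There are four results.

1. Log-supermodularity places almost no restriction on how cutoffs interact. With binary actions, any smooth interior best-reply map can be realized away from the boundary. So can any attractor of a smooth vector field (Theorem 1 and Corollary 1).
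2. The rule approaches equilibrium in all games of a given size if and only if the size is 2×2. In every other size it can fail with probability one, from every starting point, although equilibrium is unique (Theorem 2).
3. Changing the rule cannot make learning fast. With $p$ players, every uncoupled procedure needs $2^{\Omega(p)}$ periods in the worst case to find cutoffs within a fixed small distance of best replies. In the corresponding supermodular games $O(p)$ periods suffice (Theorem 3).
4. With binary actions and independent private values, best replies are increasing and a unique equilibrium is learned. With several equilibria, four players can nevertheless cycle forever with probability close to one, if steps are small (Theorem 4).

The idea behind the embedding is a fair bet. A player receives a large bonus for raising his action, and suffers an offsetting loss when all his opponents have very low types. Those types have a dominant action, so the bet has no effect on expected payoffs. It does, however, determine the sign of realized payoff differences. This is enough to make the game log-supermodular.

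The closest earlier work is Beggs (2009, 2015). The later paper relies on the analysis of cooperative systems by Benaïm and Faure (2012). Van Zandt and Vives (2007) observed that log-supermodular Bayesian games need not have strategic complementarities. Theorem 1 shows how little structure is left. It is in the spirit of the embeddings of Smale (1976) and Echenique (2004), but unlike the latter it keeps the given orders.

Benaïm and Hirsch (1999) proved that stochastic fictitious play converges in 2×2 games with countably many equilibria and can fail with three players. Their example is a matching game with no complementarity assumption. Ghosh (2026) shows that continuous best-response dynamics with scalar actions and increasing Lipschitz best replies converge if equilibrium is unique or there are at most three players, and can have a periodic orbit with four. Those dynamics preserve order, so such an orbit cannot attract. In Theorem 4, by contrast, an open set of trajectories cycles. The exponential bound combines the embedding with a theorem of Babichenko and Rubinstein (2017).

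Sections 2 and 3 describe the game and the rule. Section 4 gives the embedding and Section 5 three examples. Section 6 states the results on convergence, and Section 7 concludes. Longer proofs are in the Appendix.

## 2. The Static Game

There are $p\ge2$ players. Player $i$ observes a type $t_i\in[0,1]$ and chooses $a_i\in\{0,\dots,m(i)\}$, where $m(i)\ge1$. The *size* of the game is $(m(1)+1)\times\dots\times(m(p)+1)$. Payoffs $U_i(a,t)$ may also depend on a state $t_0\in[0,1]$. The vector $t$ has a positive density $f$. Both $f$ and $U_i$ are twice continuously differentiable in $t$.

The *increments* of player $i$ are
$$D^i_j(a_{-i},t)=U_i(j,a_{-i},t)-U_i(j-1,a_{-i},t),\qquad 1\le j\le m(i).$$
Write $\Delta V^i_j(t_i)$ for the expectation of $D^i_j$ given $t_i$ and the opponents' strategies.

**Assumption 1** (dominance regions) *For all $i$ and $j$, $D^i_j<0$ when $t_i=0$ and $D^i_j>0$ when $t_i=1$.*

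**Assumption 2** (diminishing returns) *$D^i_j$ is strictly decreasing in $j$.*

Together these are equivalent to Assumptions 6 and 7 of Beggs (2015).

**Definition 1** *A game is log-supermodular if $f$ and every $U_i$ are positive and have supermodular logarithms. It is regular if it also satisfies Assumptions 1 and 2 and*
$$\frac{\partial}{\partial t_i}\log\frac{U_i(j,a_{-i},t)}{U_i(j-1,a_{-i},t)}>0\quad\text{for all } i,j,a_{-i},t. \tag{1}$$
*It is strictly regular if, in addition, each $\log U_i$ has strictly increasing differences in every pair of actions.*

A game is *uniform* if types are independent and uniform, and payoffs are $C^\infty$ and do not depend on $t_0$. It has *private values* if $U_i$ depends on $t$ only through $t_i$.

Two standard facts will be used. On a product of chains, supermodularity can be checked one pair of variables at a time. Nonnegative log-supermodular functions remain so when multiplied together, or when a variable is summed or integrated out (Karlin and Rinott (1980)).

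## 3. The Learning Rule

An increasing strategy is described by cutoffs $0\le k^i_1\le\dots\le k^i_{m(i)}\le1$, where $k^i_j$ is the type at which player $i$ moves up to action $j$. Let $\Sigma$ be the set of cutoff profiles and $\Pi_\Sigma$ the projection onto it.

Types are drawn independently across periods. In period $n$ players use the cutoffs $k(n-1)$, and then set
$$k(n)=\Pi_\Sigma\big(k(n-1)-\alpha_nY(n)\big),\qquad Y^i_j(n)=\frac1{h_n}K\!\left(\frac{k^i_j(n-1)-t_i(n)}{h_n}\right)D^i_j\big(a_{-i}(n),t(n)\big). \tag{2}$$
This is Beggs's rule, normalized as in his equations (17)–(21). The following is assumed throughout.

**Assumption 3** *The kernel $K$ is a bounded probability density with compact support and mean zero. Also $\alpha_n=\alpha n^{-\gamma}$ and $h_n=hn^{-\eta}$, where $\alpha,h>0$, $\gamma\le1$ and $0<\eta<\gamma-\frac12$.*

These schedules satisfy Beggs's Assumption 5 and include all those in his Assumption 8. Changing $\alpha$ is the same as changing the units of payoffs.

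With $f_i$ the marginal density of $t_i$, the mean dynamics are
$$\dot k=G(k),\qquad G^i_j(k)=-f_i(k^i_j)\,\Delta V^i_j(k^i_j). \tag{3}$$
Let $\Phi$ denote their flow, and $\mathcal L$ the set of limit points of $k(n)$.

**Lemma 1** (Beggs (2015), Lemmas 3, 4 and A1) *In a regular game, $G$ points strictly inward on the boundary of $\Sigma$, and its zeros are the equilibrium cutoffs. Almost surely $\mathcal L$ is a compact connected subset of the interior of $\Sigma$, and is invariant and internally chain recurrent for (3).*

Internal chain recurrence means that each point of $\mathcal L$ can be joined to itself by orbit segments in $\mathcal L$ of arbitrarily long duration, separated by arbitrarily small jumps.

Call a nonempty compact set $Q$ in the interior of $\Sigma$ a *trap* if every $k\in Q$ has $\Phi_\tau(k)\in\operatorname{int}Q$ for some $\tau>0$. The next lemma is a version of the usual result on convergence to attractors (Benaïm (1999), Section 7).

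**Lemma 2** *Let $Q$ be a trap in a regular game. Its forward orbit is compact. Let $O$ be a neighborhood of that orbit and let $\varepsilon>0$. If $\alpha$ is small enough and $k(0)\in Q$, then with probability at least $1-\varepsilon$ the process never leaves $O$.*

## 4. An Embedding Theorem

Best replies and rule (2) depend only on increments. The first step is therefore to find increments that can come from log-supermodular payoffs. Let $\partial_\mu$ denote a derivative if variable $\mu$ is a type, and a first difference if it is an action.

**Lemma 3** *Let $z$ be a list of variables from $(a_{-i},t)$, and let $D_1(z),\dots,D_m(z)$ be smooth. Suppose there is a smooth, positive, log-supermodular $w_0(z)$ with $\partial_\mu(D_j/w_0)>0$ for all $j$ and $\mu$. Then there is a smooth positive $U(a_i,z)$ with increments $D_j$ such that $\partial_\mu\partial_\nu\log U>0$ for every pair of distinct variables in $(a_i,z)$.*

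*Proof.* Put $w=w_0\exp(\sigma\sum_{\mu<\nu}z_\mu z_\nu)$, with $\sigma>0$ so small that $\partial_\mu(D_j/w)>0$ still holds. Let $U(j,z)=Aw+\sum_{r\le j}D_r$. As $A\to\infty$,
$$\log U=\log A+\log w+A^{-1}\sum_{r\le j}D_r/w+O(A^{-2}),$$
where the error is bounded in the $C^2$ norm. For two variables in $z$, the mixed difference is at least $\sigma-O(A^{-1})$. For $a_i$ and $z_\mu$, it is $A^{-1}\partial_\mu(D_j/w)+O(A^{-2})$. By compactness, both are positive for large $A$. ∎

**Theorem 1** *Let $\Gamma$ be a uniform game satisfying Assumption 2 and $\partial D^i_j/\partial t_i>0$, and let $0<\delta<1/6$. There is a strictly regular uniform game $\hat\Gamma$ of the same size, with $\partial\hat D^i_j/\partial t_i>0$, such that:*

*(a) $\hat D^i_j<0$ for $t_i\le2\delta$ and $\hat D^i_j>0$ for $t_i\ge1-2\delta$.*

*(b) If all opponents play 0 at types below $\delta$, then $\Delta\hat V^i_j-\Delta V^i_j$ is zero on $[3\delta,1-3\delta]$, nonpositive below this interval and nonnegative above it.*

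*(c) Player $i$'s payoff in $\hat\Gamma$ is determined by $\delta$ and his own payoff in $\Gamma$.*

Nothing is assumed about how increments in $\Gamma$ depend on the actions or types of opponents.

*Proof.* Fix $i$ and put $s=\sum_{l\ne i}(a_l+t_l)$, the sum being over opponents. Choose two smooth functions on $[0,1]$:

- $\rho\ge0$ is nonincreasing, vanishes on $[\delta,1]$, and has $\int_0^1\rho(x)e^{-x}dx=1$;
- $\zeta$ is nondecreasing, and equals $-1$ on $[0,2\delta]$, $0$ on $[3\delta,1-3\delta]$ and $1$ on $[1-2\delta,1]$.

Put $R=\prod_{l\ne i}\rho(t_l)$ and
$$\hat D^i_j=D^i_j+M(1-Re^{-s})+L\zeta(t_i)e^{-s}. \tag{4}$$
With $w_0=e^{-s}$,
$$\hat D^i_j/w_0=e^s(D^i_j+M)-MR+L\zeta(t_i).$$
Take $M\ge1+\max|D^i_j|$ so large that the first term has positive differences in each $a_l$ and positive derivatives in each $t_l$, $l\ne i$. Its derivative in $t_i$ is positive by hypothesis. The other two terms are nondecreasing in every variable. Now take $L>0$ large enough for (a).

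Lemma 3 supplies the payoffs. Assumption 2 is inherited because the terms added in (4) do not depend on $j$. If opponents play 0 at types below $\delta$, then $E[Re^{-s}]=1$, which gives (b). Part (c) holds by construction. ∎

Say that $\Gamma$ has *margin* $\delta$ if, against all increasing strategies, $\Delta V^i_j<0$ for $t_i\le3\delta$ and $\Delta V^i_j>0$ for $t_i\ge1-3\delta$. Assumption 1 implies this for small $\delta$. Let $\Sigma_\delta$ be the set of profiles with all cutoffs in $[3\delta,1-3\delta]$.

**Lemma 4** *If the game $\Gamma$ in Theorem 1 has margin $\delta$, then $\Gamma$ and $\hat\Gamma$ have the same equilibria. Their mean dynamics agree on $\Sigma_\delta$, which contains every compact invariant set of the mean dynamics of $\hat\Gamma$.*

*Proof.* In both games increments are strictly increasing in own type and types are independent, so all equilibria are in increasing strategies. In any equilibrium of either game, types below $\delta$ play 0. By (b) and the margin, best replies to such strategies coincide. Agreement on $\Sigma_\delta$ is also given by (b).

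Where a cutoff attains its minimum or maximum over a compact invariant set, its velocity is zero. By (a), all cutoffs on the set therefore lie in $(2\delta,1-2\delta)$. Now (b) applies, and the same argument places the set in $\Sigma_\delta$. ∎

**Corollary 1** *(a) Let $B:[0,1]^p\to(0,1)^p$ be smooth, with $B_i$ independent of $k^i$. For every small $\delta$ there is a strictly regular uniform game with binary actions in which $G(k)=B(k)-k$ on $\Sigma_\delta$, and $\mathcal L\subset\Sigma_\delta$ almost surely.*

*(b) Every attractor of a smooth vector field on $\mathbb R^d$ is an attractor of (3) in such a game with $2d$ players, up to an affine embedding and a constant change of speed. If play starts near it, then $\mathcal L$ lies in it with probability tending to one as $\alpha\to0$.*

**Remark** The bet in (4) makes values interdependent. If $\Gamma$ has private values, they can be kept by giving each player an extra action $-1$, which counts as 0 in the original increments. In (4), use $s=\sum_{l\ne i}(a_l+1)$ and $R=\delta^{1-p}\mathbf 1\{s=0\}$. Obtain $\hat U_i$ for $a_i\ge0$ from Lemma 3 with $z=(a_{-i},t_i)$, and put $\hat U_i(-1,\cdot)=e^{\delta-t_i}\hat U_i(0,\cdot)$.

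The resulting game is log-supermodular, though regularity is not claimed. Action $-1$ is dominant below $\delta$ and dominated above it. Hence $E[Re^{-s}]=1$, and (b) holds, against all undominated strategies.

## 5. Examples

All three examples are uniform games with private values. In the first two, $\zeta_0$ is a smooth nondecreasing function that vanishes near $\frac12$, with $\zeta_0(0)=-1$ and $\zeta_0(1)=1$. The subscript on a cutoff or increment is dropped for a player with two actions.

**Example 1** (*Size 2×3*) Define two functions of player 2's action:

| $a_2$ | 0 | 1 | 2 |
|---|---|---|---|
| $g$ | −11 | 5 | 1 |
| $w_0$ | 1 | 1 | 1/10 |

The increments are
$$D^1=t_1-\tfrac12+48g(a_2)+600\,\zeta_0(t_1)w_0(a_2),$$
$$D^2_1=2(t_2-\tfrac14)+\tfrac1{16}(a_1-\tfrac12),\qquad D^2_2=t_2-\tfrac34+\tfrac14(a_1-\tfrac12).$$
Assumptions 1 and 2 hold by inspection. The functions $D^1/w_0$, $D^2_1$ and $D^2_2$ have positive differences in the opponent's action and positive derivatives in own type. By Lemma 3, the increments come from a strictly regular game with private values.

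Put $u_1=k^1-\frac12$, $u_2=16k^2_1-4$ and $u_3=E[g(a_2)]=1-16k^2_1+4k^2_2$. Then (3) becomes
$$\dot u_1=-\beta u_1-48u_3,\qquad\dot u_2=u_1-2u_2,\qquad\dot u_3=u_2-u_3. \tag{5}$$
Here $\beta\ge1$ is a continuous function of the state, equal to 1 near $u=0$. It absorbs the term in $\zeta_0$.

System (5) is a negative feedback loop of the kind introduced by Goodwin (1965). At a rest point $u_2=u_3=u_1/2$ and $(\beta+24)u_1=0$. So $u=0$ is the unique equilibrium.

**Example 2** (*Size 2×2×2*) Let
$$D^1=t_1-\tfrac12+600\,\zeta_0(t_1)-192(a_3-\tfrac12),$$
$$D^2=2(t_2-\tfrac12)+\tfrac12(a_1-\tfrac12),\qquad D^3=t_3-\tfrac12+\tfrac12(a_2-\tfrac12).$$
With $u=(k^1-\frac12,\,2k^2-1,\,4k^3-2)$, the mean dynamics again have the form (5). This game is not log-supermodular, but it satisfies Assumption 1 and the hypotheses of Theorem 1.

**Example 3** (*A ring with variable stakes*) Four players, numbered modulo 4, have binary actions. Let $H:[-3,8]\to[0,1]$ be a smooth bijection with $H'>0$, and put $\psi(t)=H^{-1}(1-t)$. Begin with the supermodular game with payoffs
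$$a_i\big(7a_{i-1}-1-\psi(t_i)\big). \tag{6}$$
Lemma 3, with $w_0=1$, gives log-supermodular payoffs $v_i(a_i,a_{i-1},t_i)$ with the same increments. For $0<\omega<1$, let $w(0,1)=\omega$, and let $w=1$ at the other three pairs of actions. Define
$$U_i=H'(\psi(t_i))\;w(a_{i+1},a_{i+2})\;v_i(a_i,a_{i-1},t_i).$$
Each factor is log-supermodular, and the game is regular. Since $(a_{i+1},a_{i+2})$ is independent of $a_{i-1}$, best replies to every strategy profile are the same as in (6).

The extra factors change only the speed of learning. With $y_i=\psi(k^i)$ and $x_i=H(y_i)=1-k^i$, the mean dynamics are
$$\dot y_i=\big[1-(1-\omega)(1-x_{i+1})x_{i+2}\big]\,(7x_{i-1}-1-y_i). \tag{7}$$

## 6. Convergence and Nonconvergence Results

### 6.1 The Size of the Game

**Theorem 2** *(a) In every regular 2×2 game, $\mathcal L$ is almost surely a connected set of equilibria.*

*(b) In every other size there are a strictly regular uniform game with a unique equilibrium $k^*$, and a number $r>0$, such that*
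$$\liminf_{n\to\infty}|k(n)-k^*|\ge r\quad\text{almost surely.}$$
*This holds for every $k(0)$, and for every kernel and schedule satisfying Assumption 3. In size 2×3 the game can be chosen with private values.*

Part (a) allows affiliated types and interdependent values. It rests on a change of coordinates under which the mean dynamics contract area. Part (b) shows that Theorems 2 and 3 of Beggs (2015) both fail for log-supermodular games of every larger size.

### 6.2 Other Learning Procedures

In an *uncoupled procedure*, each player knows his own payoff function but not those of the others. All actions and types are revealed after each period. Players may use shared randomness and unlimited memory and computation. After $T$ periods each names a cutoff.

In a uniform game with binary actions, call $k$ an *$\varepsilon$-equilibrium* if each cutoff is within $\varepsilon$ of the best-reply cutoff. Each player then takes a suboptimal action with probability at most $\varepsilon$.

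**Theorem 3** *There are constants $\varepsilon,c>0$ such that the following holds for all large $p$. If an uncoupled procedure yields an $\varepsilon$-equilibrium with probability at least $2/3$ in every strictly regular uniform game with $p$ players and binary actions, then $T\ge2^{cp}$.*

Accuracy is measured in cutoffs, and this matters. The losses in (4) grow exponentially with $p$, so no claim is made about payoff regret after payoffs are rescaled to $[0,1]$.

For comparison, take supermodular uniform games with binary actions and $\partial D^i/\partial t_i>0$. The best-reply map $B$ is increasing, so the usual monotone iteration applies. Players keep a public record $k$, initially zero. Anyone with $B_i(k)>k^i+\varepsilon$ signals this by playing 1, and his entry rises by $\varepsilon$. The inequality $k\le B(k)$ is preserved, so the record is an $\varepsilon$-equilibrium after at most $p/\varepsilon$ periods.

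### 6.3 Binary Actions and Independent Private Values

The failures in Theorem 2 use either interdependent values or a third action. With independent types and neither of these features, complementarity returns. It does not guarantee convergence.

**Theorem 4** *(a) In a regular game with binary actions, independent types and private values, each best-reply cutoff is nondecreasing in the other cutoffs. If equilibrium is unique, $k(n)$ converges to it almost surely.*

*(b) For suitable $H$ and $\omega$, Example 3 has a trap $Q$ that contains no equilibrium. For every $\varepsilon>0$, if $\alpha$ is small enough and $k(0)\in Q$, then with probability at least $1-\varepsilon$ no limit point of $k(n)$ is an equilibrium. The same conclusions hold in some strictly regular uniform game with four players, binary actions and private values.*

Example 3 has the same best replies as the supermodular game (6). Convergence of the rule therefore cannot be deduced from the best replies of a game being those of a supermodular one.

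## 7. Conclusion

Athey's two conditions both give existence of monotone equilibrium, but they differ sharply for learning. Among regular log-supermodular games, 2×2 is the only size in which cutoff learning always approaches equilibrium. With many players, no uncoupled procedure finds approximate equilibrium cutoffs quickly in all such games. Whether the failure in Theorem 4(b) can occur with three players, binary actions and independent private values is left open.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\mathcal F_n$ is the history up to period $n$. Write
$$-Y(n)=G(k(n-1))+e(n)+b(n),$$
where $e(n)$ is a martingale difference and $b(n)$ is the predictable bias. Always $|Y(n)|+|e(n)|\le C/h_n$. On any set where cutoffs are bounded away from 0 and 1, a change of variables gives $|b(n)|\le Ch_n$.

**Note on Lemma 1**

The bias bound used in Beggs's proof requires cutoffs to be eventually bounded away from 0 and 1. This can be checked as follows.

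Choose $\delta$ so that the signs in Assumption 1 hold within $2\delta$ of the endpoints. For $k\in\Sigma$, let $\bar k\in\Sigma$ be its coordinatewise truncation to $[\delta,1-\delta]$, and put $\phi(k)=|k-\bar k|^2$. Projection onto $\Sigma$ does not increase the distance to $\bar k$, and $K\ge0$ has mass on both sides of zero. Hence, for large $n$,
$$E[\phi(k(n))\mid\mathcal F_{n-1}]\le(1-c\alpha_n)\phi(k(n-1))+C\alpha_n^2/h_n^2.$$
The last term is summable and $\sum\alpha_n=\infty$. Supermartingale convergence gives $\phi(k(n))\to0$ almost surely.

**Proof of Lemma 2**

By compactness there are $r>0$ and $0<\tau_0<T$ with the following property. For each $k\in Q$, there is $\tau\in[\tau_0,T]$ such that $Q$ contains the ball of radius $r$ about $\Phi_\tau(k)$. The forward orbit therefore equals $\Phi_{[0,T]}(Q)$, which is compact. Reduce $r$ so that its closed $r$-neighborhood $O'$ lies in $O\cap\operatorname{int}\Sigma$.

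Stop the process when it leaves $O'$. Steps are at most $C\alpha$, so for small $\alpha$ the projection is not used. Doob's inequality gives
$$E\sup_N\Big|\sum_{n\le N}\alpha_ne(n)\Big|^2\le C\alpha^2.$$
Over any run of periods with $\sum\alpha_n\le T+1$, and for any $N$,
$$\sum\alpha_n|b(n)|\le C\alpha N+C(T+1)h_N.$$
Choose $N$ large and then $\alpha$ small. With probability at least $1-\varepsilon$, the accumulated error on all such runs is as small as desired.

On this event, Gronwall's inequality keeps any such run that starts in $Q$ within $r/2$ of the solution of (3) from the same point. The process thus stays in $O'$ until it returns to $Q$. Induction completes the proof. ∎

**Proof of Corollary 1**

(a) For smooth $\phi$ and $k\in[0,1]$,
$$\int_0^k\big(t\phi(t)\big)'dt+\int_k^1\big((t-1)\phi(t)\big)'dt=\phi(k).$$
Define a game $\Gamma$ by
$$D^i=t_i-\Big(\prod_{l\ne i}\frac{\partial}{\partial t_l}\Big)\Big[B_i(t_{-i})\prod_{l\ne i}(t_l-a_l)\Big].$$
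Applying the identity to each opponent's type gives $\Delta V^i(t_i)=t_i-B_i(k^{-i})$. So $\Gamma$ has margin $\delta$ for all small $\delta$. Apply Theorem 1, Lemma 4 and Lemma 1.

(b) Rescale the vector field $X$ so that its attractor lies in $(\frac13,\frac23)^d$. Let $\theta:[0,1]\to(0,1)$ be smooth, nondecreasing and equal to the identity on $[\frac13,\frac23]$. For small $\sigma>0$ put
$$\Psi(x)=(\theta(x_1),\dots,\theta(x_d))+\sigma X(x),\qquad B(x,y)=(\Psi(y),\Psi(x)).$$
Along $\dot k=B(k)-k$, monotonicity of $\theta$ gives
$$\tfrac12\tfrac{d}{d\tau}|x-y|^2\le-(1-\sigma\operatorname{Lip}X)\,|x-y|^2.$$
The global attractor therefore lies in the invariant diagonal $x=y$. On the middle part of the diagonal, $\dot x=\sigma X(x)$. An attractor within an attractor is an attractor (Conley (1978)), so part (a) gives the required game.

A small compact neighborhood of the attractor is a trap. Apply Lemma 2 with the closure of $O$ inside the basin. A compact invariant subset of the basin lies in the attractor, which proves the last claim. ∎

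**Proof of Theorem 2(a)**

Fix player $i$, with opponent $l$. Put
$$W(a_i,t_i,k)=\int U_i\big(a_i,\mathbf 1\{t_l>k\},t\big)f(t)\,dt_0\,dt_l,\qquad F=W(1,\cdot)-W(0,\cdot).$$
Then $F$ is $C^1$ and $G^i=-F(k^i,k^l)$. By (1) and compactness, $e^{-\kappa a_it_i}U_i$ is log-supermodular for some $\kappa>0$.

Let the opponent's cutoff be drawn from any distribution $\nu$. He then plays 1 with a probability $q(t_l)$ that is nondecreasing in his type. The probability of action $a_l$ given $t_l$ is therefore log-supermodular in $(a_l,t_l)$. Multiply it by $e^{-\kappa a_it_i}U_if$ and integrate out $(a_l,t_l,t_0)$. This shows that
$$e^{-\kappa t_i}\,\frac{\int W(1,t_i,k)\,d\nu}{\int W(0,t_i,k)\,d\nu}$$
is nondecreasing in $t_i$. Consequently
$$\int F\,d\nu=0\quad\Longrightarrow\quad\int\partial_{t_i}F\,d\nu>0. \tag{8}$$

The next step is close to the aggregation arguments of Quah and Strulovici (2012). Fix $t_i$. By (8), the compact convex hull of $\{(F,\partial_{t_i}F)(t_i,k):k\in[0,1]\}$ misses the half-line $\{0\}\times(-\infty,0]$. Strict separation gives $c_1\in\mathbb R$ and $c_2\ge0$ with $c_1F+c_2\partial_{t_i}F>0$ for all $k$. A small perturbation makes $c_2>0$. Thus for some number $\ell$,
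$$\partial_{t_i}F+\ell F>0\quad\text{for all }k.$$
The same $\ell$ works at nearby types, and the inequality is preserved by convex combinations of values of $\ell$. A partition of unity gives a smooth function $\ell_i(t_i)$ that works everywhere.

Put $\mu_i(t)=\exp\int_0^t\ell_i$ and $y_i=\int_0^{k^i}\mu_i$. Then $\dot y_i=-\mu_i(k^i)F(k^i,k^l)$, and its derivative with respect to $y_i$ is $-(\partial_{t_i}F+\ell_iF)<0$. In these coordinates, (3) is a $C^1$ vector field with negative divergence on a rectangle.

For such a field, every compact connected internally chain recurrent set consists of rest points. This is the planar theorem of Benaïm and Hirsch (see Benaïm (1999), Theorem 6.15). Lemma 1 completes the proof. ∎

**Proof of Theorem 2(b)**

*Step 1: the game.* For size 2×3, use Example 1. Otherwise start from Example 1 if $p=2$ and from Example 2 if $p\ge3$, relabeling players if necessary. Enlarge the game by repeating two operations.

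- Add a player with increment $t_i-\frac12$, whom the others ignore.
- Give a player a new highest action, which the others treat as his previous highest action. Its increment is $\sigma-A(1-t_i)$. Here $\sigma>0$ is below the minimum of the preceding increment at $t_i=1$, and $A$ exceeds the maximum derivative of that increment in $t_i$.

Both operations preserve Assumptions 1 and 2 and $\partial D^i_j/\partial t_i>0$. Apply Theorem 1, with $\delta$ small enough for Lemma 4 to apply and for the equilibrium to be interior to $\Sigma_\delta$.

Equilibrium is unique. On $\mathcal L$ and near $k^*$, the mean dynamics consist of (5) and a separate stable linear equation for each added cutoff. Since $\mathcal L$ is compact and invariant, the added cutoffs take their equilibrium values on it.

*Step 2: either $\mathcal L=\{k^*\}$ or $\mathcal L$ is far from $k^*$.* When $\beta=1$, the characteristic polynomial of (5) is
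$$(s+1)^2(s+2)+48=(s+5)(s^2-s+10).$$
Let $\lambda$ be a nonreal root, so that $\operatorname{Re}\lambda=\frac12$. Define
$$Z=u_1+(\lambda+1)u_2+(\lambda+1)(\lambda+2)u_3.$$
Then $\dot Z=\lambda Z$ wherever $\beta=1$. The real solutions of $Z=0$ form the line through $(12,-4,1)$.

Let $P=\{u:u_1\ge0,\ u_2\le0,\ u_3\ge0\}$. In reversed time, $v=(u_1,-u_2,u_3)$ satisfies
$$v_1'=\beta v_1+48v_3,\qquad v_2'=v_1+2v_2,\qquad v_3'=v_2+v_3.$$
All coefficients are nonnegative, and the diagonal ones are at least 1. A backward orbit from a nonzero point of $P\cup-P$ is therefore unbounded, so $\mathcal L$ contains no such point.

Since $(12,-4,1)$ is interior to $P$, homogeneity gives $|u|\le C|Z|$ outside $P\cup-P$, and hence on $\mathcal L$. So there is $r_0>0$, depending only on the game, such that $\beta=1$ on $\mathcal L\cap\{|Z|\le r_0\}$. It follows that
$$|Z(\Phi_\tau(k))|\ge\min\{e^{\tau/2}|Z(k)|,\ r_0\}\qquad(k\in\mathcal L,\ \tau\ge0).$$
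No point with $0<|Z|<r_0$ can then be chain recurrent in $\mathcal L$. As $\mathcal L$ is connected, either $\mathcal L=\{k^*\}$ or $|Z|\ge r_0$ throughout $\mathcal L$.

*Step 3: convergence to $k^*$ has probability zero.* Results of this kind go back to Pemantle (1990) and Brandière and Duflo (1996). The noise here has unbounded variance, so a direct argument is given.

Take a small ball $\mathcal N$ about $k^*$. Suppose that $n$ is large and $k(n-1)\in\mathcal N$. The projection is then inactive. The bias is zero, because $K$ has mean zero and each $\Delta V^i_j$ is affine in own type near its equilibrium cutoff. Thus $Z_n=Z(k(n))$ satisfies
$$Z_n=(1+\lambda\alpha_n)Z_{n-1}+\alpha_n\xi_n,$$
where
$$E[\xi_n\mid\mathcal F_{n-1}]=0,\qquad|\xi_n|\le\frac C{h_n},\qquad\frac c{h_n}\le E[|\xi_n|^2\mid\mathcal F_{n-1}]\le\frac C{h_n}. \tag{9}$$

To check the variance bounds, note that $\xi_n$ is a fixed linear combination of the centered components of $Y(n)$, with coefficient $-1$ on $Y^1_1$. Each component has bounded conditional mean and conditional second moment $O(1/h_n)$. Products of components of different players have bounded expectation, since types are independent. Products of different components of one player vanish, since their kernel windows are disjoint.

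It remains to see that $E[(Y^1_1)^2\mid\mathcal F_{n-1}]\ge c/h_n$. In Example 1, $|D^1|\ge47$ for $t_1$ near $\frac12$. In the embedded games, $\hat D^1_1=D^1_1+M\ge1$ for such $t_1$ whenever some opponent's type exceeds $\delta$. This proves (9).

In periods with $k(n-1)\notin\mathcal N$, define $\xi_n$ to be an independent fair sign times $h_n^{-1/2}$, and enlarge the filtration accordingly. Then (9) holds for all large $n$. Put
$$\pi_n=\prod_{r\le n}(1+\lambda\alpha_r),\qquad X_N=\frac{Z_N}{\pi_N}+\sum_{n>N}\frac{\alpha_n\xi_n}{\pi_n},\qquad S_N=\sum_{n>N}\frac{\alpha_n^2}{h_n|\pi_n|^2}.$$
The sequence $|\pi_n|$ increases to infinity, and the martingale in $X_N$ converges. Its increments are bounded by $CJ_N$, where $J_N=\alpha_N/(h_N|\pi_N|)$. The first $\lfloor N^\gamma\rfloor$ terms of $S_N$ give
$$S_N\ge cN^\gamma h_NJ_N^2\ge cJ_N^2.$$

Burkholder's inequality (Hall and Heyde (1980), Theorem 2.11) states that martingale differences $d_n$ satisfy
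$$E\Big|\sum d_n\Big|^4\le C\,E\Big(\sum E[|d_n|^2\mid\mathcal F_{n-1}]\Big)^2+C\,E\sup|d_n|^4.$$
Together with (9), it yields
$$E[|X_N|^4\mid\mathcal F_N]\le C\big(|Z_N/\pi_N|^2+S_N\big)^2\le C\big(E[|X_N|^2\mid\mathcal F_N]\big)^2.$$
By the Cauchy–Schwarz inequality, $\Pr(X_N\ne0\mid\mathcal F_N)\ge c$ for all large $N$.

Fix a large $N_0$, and let $\mathcal A$ be the event that $k(n)\in\mathcal N$ for all $n\ge N_0$. On $\mathcal A$, one has $X_N=\lim_nZ_n/\pi_n=0$ for every $N\ge N_0$. Hence $\Pr(\mathcal A\mid\mathcal F_N)\le1-c$. Lévy's zero–one law gives $\Pr(\mathcal A)=0$. A union over $N_0$ shows that $\mathcal L=\{k^*\}$ has probability zero, and Step 2 gives the result. ∎

**Proof of Theorem 3**

Babichenko and Rubinstein (2017, Theorem 2.2 of the arXiv version) prove the following for some $\varepsilon_0\in(0,1)$. Divide the players of a $p$-player binary-action game with payoffs in $[0,1]$ between two parties, each of which knows only its own players' payoffs. Finding an $\varepsilon_0$-Nash equilibrium with bounded error probability then requires $2^{\Omega(p)}$ bits of randomized communication.

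Put $\varepsilon_1=\varepsilon_0/4$ and $\varepsilon=\delta=\varepsilon_1/6$. Choose a smooth $\theta$ with $\theta'>0$ such that
$$|\theta|\le\varepsilon_1\text{ on }[\varepsilon_1,1-\varepsilon_1],\qquad\theta(3\delta)<-1,\qquad\theta(1-3\delta)>1.$$
Given normal-form payoffs $v_i(a)$, let $\Gamma$ be the uniform game with payoffs $v_i(a)+a_i\theta(t_i)$. It has margin $\delta$. Form $\hat\Gamma$ by Theorem 1.

Let $k$ be an $\varepsilon$-equilibrium of $\hat\Gamma$. Best-reply cutoffs exceed $2\delta$ by (a), so $k^i\ge\delta$ for all $i$. By (b), best replies to $k$ are the same as in $\Gamma$.

Consider the mixed profile in which each player $i$ chooses 0 with probability $k^i$. Let $g_i\in[-1,1]$ be his expected gain in the normal-form game from choosing 1 rather than 0. If $g_i>\varepsilon_1$, his best-reply cutoff is below $\varepsilon_1$, so $k^i<2\varepsilon_1$ and his regret is at most $2\varepsilon_1$. The case $g_i<-\varepsilon_1$ is symmetric. Otherwise his regret is at most $\varepsilon_1$.

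Rounding each cutoff by at most $\varepsilon_1/p$ adds at most $2\varepsilon_1$ to each regret. The rounded profile is therefore an $\varepsilon_0$-Nash equilibrium.

As in Hart and Mansour (2010), the two parties can simulate an uncoupled procedure. By (c), each knows its own players' payoffs in $\hat\Gamma$. Types are drawn with shared randomness, and announcing actions costs $p$ bits per period. Exchanging the rounded cutoffs costs $O(p\log p)$ bits. Hence $pT+O(p\log p)\ge2^{\Omega(p)}$. ∎

**Proof of Theorem 4(a)**

Let $x_l$ be the probability that player $l$ chooses 1, and let $V_i(a_i)$ be player $i$'s interim payoff. The weight $\prod_{l\ne i}x_l^{a_l}(1-x_l)^{1-a_l}$ is log-supermodular in $(a_{-i},x_{-i})$. Multiply it by $e^{-\kappa a_it_i}U_i$, with $\kappa$ as in the proof of Theorem 2(a), and sum over $a_{-i}$. This shows that $e^{-\kappa t_i}V_i(1)/V_i(0)$ is nondecreasing in $(t_i,x_{-i})$.

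The best-reply cutoff $B_i(k)$ is therefore unique and nondecreasing in $k$, and $G^i(k)$ has the sign of $B_i(k)-k^i$.

The rest is the bounding argument of Milgrom and Roberts (1990). Let $\bar k$ be the coordinatewise maximum of $\mathcal L$. At a point $k\in\mathcal L$ with $k^i=\bar k^i$, invariance gives $G^i(k)=0$. Hence $\bar k^i=B_i(k)\le B_i(\bar k)$. By Tarski's theorem there is an equilibrium weakly above $\bar k$. Likewise there is one weakly below the coordinatewise minimum. If equilibrium is unique, $\mathcal L$ is that single point. ∎

**Proof of Theorem 4(b)**

In the coordinates of (7), let
$$Q_1=\{y\in[-2,7]^4:\ y_1\ge1,\ y_2\ge\tfrac14,\ y_3\le-\tfrac14,\ y_4\le-\tfrac14\}.$$
Obtain $Q_2,Q_3,Q_4$ by successively raising all indices by one. These four sets are disjoint. It will be shown that every orbit from $Q_1$ enters the interior of $Q_2$. By symmetry, their union $Q$ is then a trap with no equilibrium.

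*Step 1: a limiting system.* Set $\omega=0$ and $x_i=\mathbf 1\{y_i>0\}$ in (7). This gives a switching network of the kind studied by Glass and Pasternack (1978). Coordinate $i$ is frozen if $y_{i+1}<0<y_{i+2}$. Otherwise it relaxes at unit rate toward 6 if $y_{i-1}>0$, and toward $-1$ if $y_{i-1}<0$.

A path from $Q_1$ passes through three phases.

| Signs of $y$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|
| $(+,+,-,-)$ | toward −1 | toward 6 | frozen | toward −1 |
| $(-,+,-,-)$ | toward −1 | toward −1 | toward 6 | frozen |
| $(-,+,+,-)$ | toward −1 | toward −1 | toward 6 | frozen |

The first phase ends when $y_1=0$, after a time between $\log2$ and $\log8$. At that moment $y_2\ge3$ and $-2<y_4\le-\frac12$.

In the second phase, $y_3$ rises from $[-2,-\frac14]$ to zero in time at most $\log\frac43$. Throughout it, $1+y_2\ge4\cdot\frac34=3$, so $y_2$ stays positive.

Run the third phase for time $\log\frac{10}7$. At the end,
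$$1.1\le y_2<7,\qquad y_3=1.8,\qquad-2<y_4\le-0.5,\qquad-1<y_1\le-0.3.$$
This point is interior to $Q_2$.

*Step 2: the smooth system.* Take a sequence of parameters with $\omega\to0$ and $H(y)\to\mathbf 1\{y>0\}$ for $y\ne0$. By monotonicity, the latter convergence is uniform away from zero. Suppose that for infinitely many terms some orbit from $Q_1$ never enters the interior of $Q_2$.

These orbits are uniformly Lipschitz, so a subsequence converges uniformly on bounded time intervals. The equation for $y_i$ does not involve $x_i$. The limit path therefore obeys the limiting equation for $y_i$ near any time at which the other three coordinates are nonzero.

At each switch in Step 1 exactly one coordinate is zero, and its own equation carries it across zero at nonzero speed. So the limit path is the one described in Step 1. It enters the interior of $Q_2$, and so do the approximating orbits, a contradiction. Thus $Q$ is a trap for suitable $H$ and $\omega$.

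*Step 3: the stochastic process.* Since $Q$ contains no rest point, neither does its compact forward orbit. Apply Lemma 2 with a neighborhood $O$ whose closure contains no equilibrium.

Finally, multiply each $U_i$ by $\exp(\sigma\sum_{l<r}a_la_r)$ with $\sigma>0$ small. The game becomes strictly regular and keeps private values. By compactness and continuous dependence of solutions, every orbit from each $Q_i$ still enters the interior of $Q_{i+1}$. The same argument then applies. ∎
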